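\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\om{\mathbf{\Omega}}
\def\D{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\eps{\varepsilon}

\title[Convergence rates of the Stokes hierarchy]{Sharp convergence rates of the Stokes hierarchy for the Lebesgue and Gaussian measure of unions of semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Given a finite union $\om\subset\R^n$ of basic semi-algebraic sets, Lasserre and Emin bound its Lebesgue or Gaussian measure by a hierarchy of semidefinite programs, accelerated by linear constraints that come from Stokes' formula. We determine how fast this hierarchy converges. At step $d$, let $N=d$ for the Lebesgue measure and $N=\sqrt d$ for the Gaussian measure. For every $\om$ the error is $O(N^{-\kappa})$, where $\kappa$ is the codimension of the singular locus of the hypersurface that carries the boundary, and this exponent is sharp. For a union of smooth sets whose boundaries cross transversally, the exact order is $(N\log N)^{-2}$. We then show that one more linear equation, the same at every step, reduces the error to $O(e^{-c\sqrt d})$ for the Gaussian measure of every such union, singular or not, bounded or not. For bounded sets no family of homogeneous linear equations does better.\\
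{\bf Keywords:} Lebesgue and Gaussian measure; semi-algebraic sets; moment-SOS hierarchy; Stokes constraints; convergence rates\\
{\bf MSC:} 90C22 44A60 28A75 41A25 14F10

\section{Introduction}

Given a semi-algebraic set $\om\subset\R^n$ and a measure $\mu$ with known moments, semidefinite programming provides guaranteed bounds on $\mu(\om)$. The first hierarchy of this kind is due to Henrion, Lasserre and Savorgnan \cite{HLS}, and it converges slowly. Lasserre \cite{L} added linear moment constraints derived from Stokes' formula. Lasserre and Emin \cite{LE} extended the construction to unions $\om=\bigcup_i\om_i$ of basic sets, which may be unbounded when $\mu$ is Gaussian. In their experiments the Stokes constraints are what makes the method usable. The question is how much these constraints gain, and what limits the gain.

For compact basic sets and no Stokes constraints, Korda and Henrion \cite{KH} proved the rate $O(1/\log\log d)$. Tacchi, Lasserre and Henrion \cite{TLH} showed that a refined form of the constraints removes the Gibbs phenomenon when $\om$ is compact, smooth and defined by one inequality. Schlosser, Tacchi and Lazarev \cite{STL} obtained algebraic rates in that smooth setting and for the hierarchy without Stokes constraints, with exponents that deteriorate as $n$ grows. Quasi-homogeneous sublevel sets are treated by other algorithms in \cite{HL}. However, a union of overlapping sets normally has corners. We know of no earlier result that quantifies the effect of Stokes constraints in the presence of corners, or for an unbounded set.

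\subsection*{Contribution}
Let $g$ be the product of the polynomials that define the sets $\om_i$, and let $\kappa$ be the codimension of $\{g=0,\ \nabla g=0\}$ in $\C^n$. Let $e_d$ be the error at step $d$ of the hierarchy of \cite{LE}, with $N=d$ (Lebesgue) or $N=\sqrt d$ (Gaussian).

$\bullet$ For every union $\om$ we have $e_d=O(N^{-\kappa})$. This is sharp up to logarithms when the boundary contains a singular stratum of codimension $\kappa$ with an exterior cone, and sharp up to a constant when that cone is two-sided (Theorem \ref{th1}). In particular $e_d=O(N^{-2})$ whenever $g$ is square-free.

$\bullet$ For a union of smooth sets whose boundaries cross transversally, $e_d\asymp(N\log N)^{-2}$ (Theorem \ref{th2}).

$\bullet$ After adding a single linear equation, independent of $d$, the error for the Gaussian measure of any union $\om$ is $O(e^{-c\sqrt d})$. Nothing is assumed about the singularities of $\om$ or its behavior at infinity. The rate is optimal for bounded sets (Theorem \ref{th3}).

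The upper bounds also hold for the weights $e^{-V}$ described below. All three results reflect one fact: every measure carried by the singular locus satisfies all the Stokes constraints. We prove that this is the only source of error that is not smaller than every power of $N$.

\begin{rem}
Several tools are borrowed. Bernstein's functional equation \cite{B} was used by Tkachov \cite{T} to raise exponents in Feynman integrals. Lemma \ref{bern} is an instance of the regular $b$-functions of Kashiwara and Kawai \cite{KK}, and the cut-off functions of \S\ref{secapp} go back to Ehrenpreis. Differential equations for integrals over semi-algebraic sets underlie the symbolic algorithms of \cite{O,LMS}, which are of a different nature from the relaxations studied here. Spurious measures that satisfy all tangential integration-by-parts relations also appear in \cite{Obs}, for Feynman integrals.
\end{rem}

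\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Let $\om=\bigcup_{i=1}^p\om_i$, where $\om_i=\{x\in\R^n: g_{ij}(x)\ge0,\ j=1,\dots,m_i\}$ and the $g_{ij}$ are nonconstant polynomials. Put $g=\prod_{i,j}g_{ij}$ and
\[Z:=\{z\in\C^n: g(z)=0,\ \nabla g(z)=0\},\qquad \kappa:=n-\dim Z\quad(\text{if }Z\neq\emptyset).\]
The measure $\mu$ is of one of two types.
\begin{itemize}
\item[(L)] $\mu$ is the Lebesgue measure on a box $\B\supset\om$. We set $\theta=1$ and $N=d$.
\item[(E)] $d\mu=\theta\,dx$ on $\R^n$, where $\theta=e^{-V}$ and $V$ is a polynomial of degree $q\ge2$ with positive definite leading form. We set $N=d^{1-1/q}$. Gaussian measures are the case $q=2$.
\end{itemize}
Let $\z$ be the moment sequence of $\mu$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For a sequence $\y=(y_\alpha)$, let $L_\y$ be the linear functional $x^\alpha\mapsto y_\alpha$. The matrix $\M_d(h\,\y)$ represents the quadratic form $P\mapsto L_\y(hP^2)$ on polynomials of degree at most $d$. With $r_{ij}=\lceil\deg g_{ij}/2\rceil$, the hierarchy of \cite{LE} is
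\[
\Q_d:\quad\begin{array}{rl}
\rho_d=\sup&\sum_{i=1}^p y^i_0\\[2pt]
\text{s.t.}&\M_d(\z-\sum_i\y^i)\succeq0,\quad \M_d(\y^i)\succeq0,\quad\M_{d-r_{ij}}(g_{ij}\y^i)\succeq0,\\[2pt]
&L_{\y^i}\big(\theta^{-1}\partial_l(g\,x^\alpha\theta)\big)=0,
\end{array}
\]
for all $i,j,l$ and all $\alpha$ for which the last polynomial has degree at most $2d$. We put $e_d:=\rho_d-\mu(\om)$.

A {\it cell} is one of the finitely many connected components $\Delta$ of $\{g\ne0\}\subset\R^n$. Each cell is contained in $\om_i$ or disjoint from it. Since $g=0$ on $\partial\Delta$, integration along lines gives
\begin{equation}\label{stokes}
\int_\Delta\partial_l(gu)\,dx=0
\end{equation}
for smooth $u$, provided that $\Delta$ is bounded or that $u$ and $\nabla u$ decay rapidly. Share the restriction of $\mu$ to each cell $\Delta\subset\om$ equally among the $\om_i$ that contain it. This gives measures $\phi_i^*$ whose sum is the restriction $\mu_\om$ of $\mu$ to $\om$. By \eqref{stokes} their moments are feasible for $\Q_d$, so $e_d\ge0$.

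We write $B_R$ for the ball $\{|x|\le R\}$ and $\langle x\rangle=1+|x|$. The letters $C,c$ denote positive constants that may change from line to line. They depend on the data, but never on $d$, on a feasible solution, or on the parameters $M,R,T$ used below. The step $d$ is always assumed large enough.

\subsection{Algebraic identities}
Let $\D$ be the algebra of differential operators with polynomial coefficients, and let $\cA^*$ be the formal adjoint of $\cA\in\D$. If $\cA$ has order at most $j$, moving its derivatives across one at a time gives
\begin{equation}\label{lag}
\varphi\,\cA(g^j)-g^j\cA^*\varphi=\sum_l\partial_l(g\,u_l).
\end{equation}
Here each $u_l$ is a sum of terms $(\partial^\alpha g^j/g)\,\partial^\beta\varphi$ with $|\alpha|+|\beta|<{\rm ord}\,\cA$, multiplied by derivatives of the coefficients of $\cA$. The quotients $\partial^\alpha g^j/g$ are polynomials.

We use the following published results.
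\begin{itemize}
\item[(D1)] There is a monic polynomial $b_0$, with negative rational roots, such that $b_0(s)g^s\in\D[s]g^{s+1}$ \cite{B,K}.
\item[(D2)] For a nonconstant polynomial $G$, the characteristic variety of $\D G^s$ is contained, over $\{G=0\}$, in the closure of $\{(x,\tau\,dG(x)):\tau\in\C\}$ \cite[Theorem 5.3]{K}.
\item[(D3)] Regular holonomic algebraic $\D$-modules are stable under subquotients, extensions and cohomology of direct images, and $\C[x,1/g]$ is one of them. On the affine line, regularity includes the point at infinity \cite[Chapters 5 and 6, Theorem 6.1.5]{HTT}.
\end{itemize}
Let $F_j\subset\D[s]$ consist of the operators of total degree at most $j$ in $(s,\partial_1,\dots,\partial_n)$.

\begin{lemma}\label{bern}
There are a monic polynomial $b$ with negative real roots, of some degree $r\geq1$, and a real operator $\cP(s)\in F_r$ such that $\cP(s)g^{s+1}=b(s)g^s$.
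\end{lemma}

\begin{proof}
Apply (D2) to $G(x,t)=t\,g(x)$. The covector $\tau\,dG$ has components $\xi=\tau t\nabla g$ and $\xi_t=\tau g$. By the {\L}ojasiewicz gradient inequality, $|g|=o(|\nabla g|)$ near each complex zero of $g$. Hence $t\xi_t$ vanishes on the part of the characteristic variety where $g=0$. By the Nullstellensatz, some power $(t\xi_t)^m$ is congruent modulo $g$ to the symbol of an operator of order $m$ that kills $G^s$.

Give $t$ weight $1$ and $\partial_t$ weight $-1$. The weight-zero part of this operator also kills $G^s$. It is a polynomial in $t\partial_t$ over $\D$, and $t\partial_t$ acts on $G^s$ as $s$. Therefore
\begin{equation}\label{symb}
(s+1)^mg^s\in F_m\,g^{s+1}+F_{m-1}\,g^s.
\end{equation}
The graded ring of $\D[s]$ is a polynomial ring. By the Artin--Rees property there is an integer $e$ with $F_jg^s\cap\D[s]g^{s+1}\subset F_{j+e}\,g^{s+1}$ for all $j$. Let $b=(s+1)^{em}b_0$ and $r=\deg b$. Using \eqref{symb} $e$ times gives $b\,g^s\in F_r\,g^{s+1}+F_{r-e}\,g^s$. The second summand lies in $\D[s]g^{s+1}$ by (D1), hence in $F_r\,g^{s+1}$. Finally take real parts.
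\end{proof}

Choose real generators $\cA_1(s),\dots,\cA_m(s)$ of the annihilator of $g^s$ in $\D[s]$. Fix an integer $k\ge r$ that is at least the order of each of them. Define
\[a_0=g^k,\qquad a_l=(\partial_lg)^{2k}\quad(1\le l\le n),\qquad \mathfrak a=(a_0,\dots,a_n).\]
The zero set of the ideal $\mathfrak a$ is $Z$. For integers $s\ge0$ and $t\ge2$,
\[(s+1)\,g^s(\partial_lg)^t\varphi=\partial_l\big(g^{s+1}(\partial_lg)^{t-1}\varphi\big)-g^{s+1}\partial_l\big((\partial_lg)^{t-1}\varphi\big),\]
and the last term is a multiple of $g^{s+1}(\partial_lg)^{t-2}$. After $k$ such steps we obtain fixed operators $\mathcal T_l,\mathcal T_l'\in\D$ with
\begin{equation}\label{red}
a_l\,\varphi=g^k\,\mathcal T_l\varphi+\partial_l(g\,\mathcal T'_l\varphi),\qquad 1\le l\le n.
\end{equation}
The next lemma deals with infinity. Up to Stokes terms, it replaces the weight $e^{-V}$ by the much more concentrated weight $e^{-MV}$.

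\begin{lemma}\label{inf}
In case {\rm(E)}, let $h\in\R[x]$. There are constants $C,a$ such that for all $M\ge1$,
\[g^kh\,\theta=g^kh_M\,e^{-MV}+\sum_l\partial_l(g\,u_l\,\theta),\]
where $h_M$ and the $u_l$ are entire, real on $\R^n$, and bounded by $C^M\langle z\rangle^a$ on the tube $\max_l|{\rm Im}\,z_l|\le1$.
\end{lemma}

\begin{proof}
Let $\mathcal N=\D[s]g^s$ and $\mathcal M=\mathcal N/(s-k)\mathcal N=\D/\sum_j\D\cA_j(k)$, with complex coefficients. We first check that $\mathcal M$ is regular holonomic. Put $\mathcal N'=\C[x,s,1/g]g^s$. Every element of $\mathcal N'$ is sent into $\mathcal N$ by some product $b(s-1)\cdots b(s-j)$. The multiplicity of $k$ as a root of these products is bounded by some $e$. It follows that $\mathcal N\cap(s-k)^{e+1}\mathcal N'\subset(s-k)\mathcal N$. So $\mathcal M$ is a subquotient of $\mathcal N'/(s-k)^{e+1}\mathcal N'$. The latter is an iterated extension of copies of $\C[x,1/g]$, and (D3) applies.

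Let $\mathcal F=\C[x,\lambda]e^{-\lambda V}$. The degree-zero direct image of $\mathcal M$ under $V:\C^n\to\C$, computed through the graph of $V$, is
\[\mathcal M[\lambda]\Big/\sum_l(\partial_l-\lambda\,\partial_lV)\mathcal M[\lambda]\ \cong\ \mathcal F\Big/\sum_j\cA_j(k)^*\mathcal F.\]
On the right, the coordinate $t$ of $\C$ acts as $-\partial_\lambda$, and $\partial_t$ acts as $\lambda$. By (D3) this module is regular at infinity. By Fuchs' criterion, the class of $he^{-\lambda V}$ is killed by an operator $\sum_{j\le\nu}w_j(t)\partial_t^j$ with $w_\nu$ monic of some degree $\sigma\ge1$ and $\deg w_j<\sigma$ for $j<\nu$. We may take the $w_j$ real. In terms of $\lambda$ this operator reads
\[\lambda^\nu(-\partial_\lambda)^\sigma+\sum_{j<\sigma}c_j(\lambda)(-\partial_\lambda)^j,\qquad \deg c_j\le\nu.\]
Multiply the resulting relation by $g^k$, and use \eqref{lag} together with $\cA_j(k)g^k=0$. The vector $F=g^khe^{-\lambda V}(1,V,\dots,V^{\sigma-1})^T$ then satisfies
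\[\partial_\lambda F=A(\lambda)F+\sum_l\partial_l(g\,W_l\,e^{-\lambda V}),\]
where the matrix $A$ is bounded on $[1,\infty)$ and the entries of $W_l$ lie in $\R[x,\lambda,1/\lambda]$. Let the row vector $U$ solve $U'=-UA$ with $U(1)=(1,0,\dots,0)$, so that $|U(\lambda)|\le C^\lambda$. Integrating $\partial_\lambda(UF)$ over $[1,M]$ gives the identity, with
\[h_M=h\,U(M)(1,\dots,V^{\sigma-1})^T,\qquad u_l=-\int_1^MUW_l\,e^{-(\lambda-1)V}d\lambda.\]
The bounds follow because ${\rm Re}\,V\ge-C$ on the tube.
\end{proof}

\subsection{Polynomial approximation}\label{secapp}
For a smooth function $u$, put
\[[u]_j(x)=\sum_{|\alpha|\le j}\frac{|\partial^\alpha u(x)|}{\alpha!},\qquad |u|_j=\sup_x\,[u]_j(x).\]
We use the following facts without further comment.
\begin{itemize}
\item $[uv]_j\le[u]_j[v]_j$ and $[\partial_lu]_{j-1}\le j\,[u]_j$.
\item If $u$ is holomorphic and bounded by $1$ on the polydisc of center $x$ and radius $\varrho\le1$, then $[u]_j(x)\le(C/\varrho)^j$.
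\item For all $j$ and $\varrho\le1$ there is a smooth $\beta$, supported in $B_\varrho$, with $\int\beta^2dx=1$ and $|\beta|_j\le(C/\varrho)^{j+n}$ \cite[Theorem 1.4.2]{H}. We call it a {\it $j$-bump} of radius $\varrho$.
\end{itemize}
From now on $M$ is an integer with $\sqrt N\le M\le N$, so that any fixed power of $d$ is at most $2^M$. We set
\[\eps_M:=(M/N)^{M/2}\ \ge\ e^{-N}.\]
Given $C$, we have $C^M\eps_M\le e^{-M}$ as soon as $M/N$ is small enough.

\begin{lemma}\label{app}
Fix $a\ge0$. If $[u]_M(x)\le\langle x\rangle^a$ on $\R^n$, there is a polynomial $P$ of degree at most $d/4$ such that
\[\big\|\langle x\rangle^a(|u-P|+|\nabla(u-P)|)\big\|_{L^4(\mu)}\le C^M\eps_M.\]
\end{lemma}

\begin{proof}
Let $D=\lfloor d/4n\rfloor$, $\varrho=C_0d/N$ and $I=[-\varrho,\varrho]^n$, with $C_0$ a large constant. In case (L), $I\supset\B$. We may assume $M\le D/2$, since otherwise $P=0$ will do. Let $P$ be the tensor Chebyshev interpolant of $u$ on $I$, of degree $D$ in each variable.

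By Jackson's theorem \cite[Chapter 4]{Ch}, a function $w$ on $[-\varrho,\varrho]$ is within $(\pi\varrho/D)^M\sup|w^{(M)}|$ of a polynomial of degree $D$. Apply this in one variable at a time, bounding the Lebesgue constants by $Cd$. On $I$ we get $|u-P|\le C^M\eps_M^2$ and $|P|\le d^C$. By Markov's inequality the second derivatives of $u-P$ are at most $d^C$ on $I$. Difference quotients of step $\eps_M$ then give $|\nabla(u-P)|\le C^M\eps_M$ on $I$.

In case (E) it remains to consider the points with $t=|x|_\infty/\varrho\ge1$. There $|P|+|\nabla P|\le d^C(2t)^{d/4}$ by Chebyshev's inequality, while $V\ge c\,C_0^q\,d\,t^q-C$. For $C_0$ large these points contribute at most $e^{-d}\le\eps_M$.
\end{proof}

\section{Main results}

\subsection*{The context}
Fix a feasible solution $(\y^1,\dots,\y^p)$ of $\Q_d$. Let $f_i$ be the polynomial of degree at most $d$ such that $L_{\y^i}(P)=\int Pf_i\,d\mu$ whenever $\deg P\le d$. Since $0\preceq\M_d(\y^i)\preceq\M_d(\z)$,
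\[\|f_i\|^2=L_{\y^i}(f_i)\le\big(L_{\y^i}(1)\,L_{\y^i}(f_i^2)\big)^{1/2}\le\sqrt{z_0}\,\|f_i\|,\]
so $\|f_i\|\le C$. In case (L) we redefine $f_i=0$ outside $\B$, so that $f_i\,d\mu=f_i\theta\,dx$ in both cases. Put $f=\sum_if_i$. The value of the solution is $\int f\,d\mu$.

Let $[u]_M\le\langle x\rangle^a$, where the fixed exponent $a$ may be taken as large as we wish. Apply the constraints of $\Q_d$ to the polynomial $P$ of Lemma \ref{app}, and estimate the difference between $u$ and $P$ by H\"older's inequality. This gives
\begin{gather}
\Big|\int f_i\,\partial_l(gu\theta)\,dx\Big|\le C^M\eps_M,\label{S}\\
\int f_iu^2d\mu,\quad\int f_i\,g_{ij}u^2d\mu,\quad\int(1-f)u^2d\mu\quad\ge\ -C^M\eps_M.\label{P}
\end{gather}

\subsection{Feasible solutions are nearly constant on cells}
The function $|x|^2+g^{-2}$ is proper on $\{g\ne0\}$. Being semi-algebraic, it has finitely many critical values. Hence for $T\ge T_0$ the set $U_T=\{|x|^2+g^{-2}\le T^2\}$ is a deformation retract of $\{g\neq0\}$, and it meets each cell in a connected set. We take $T_0\ge2$ so large that each $U_{T_0}\cap\Delta$ contains a fixed ball $B_\Delta$.

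\begin{lemma}\label{int}
There is a constant $\delta_0>0$ with the following property. To each feasible solution one can attach functions $\bar f_i$, constant on each cell, such that
\begin{equation}\label{inteq}
\Big|\int(f_i-\bar f_i)\varphi\,dx\Big|\le T^{CM}\eps_M|\varphi|_M
\end{equation}
whenever $T_0\le T\le e^{\sqrt{\log N}}$, $M\le\delta_0N$ and ${\rm supp}\,\varphi\subset U_T$. Moreover $\bar f=\sum_i\bar f_i$ satisfies
\begin{equation}\label{bar}
-Ce^{-cN}\le\bar f\le1_\om+Ce^{-cN}.
\end{equation}
\end{lemma}

\begin{proof}
For a suitable $\varrho=T^{-C}$, the $2\varrho$-neighborhood of $U_T$ lies in $U_{2T}$. Cauchy's estimates give $[1/(g\theta)]_M\le T^{CM}$ on $U_{2T}$; here we use that every fixed power of $T$ is $o(M)$. By \eqref{S},
\begin{equation}\label{grad}
\Big|\int f_i\,\partial_lu\,dx\Big|\le T^{CM}\eps_M|u|_M\qquad\text{if }{\rm supp}\,u\subset U_{2T}.
\end{equation}
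Let $\beta$ be an $M$-bump of radius $\varrho$, and put $\gamma(x)=\int f_i(\xi)\beta^2(\xi-x)\,d\xi$. By \eqref{grad}, $|\nabla\gamma|\le T^{CM}\eps_M$ on the $\varrho$-neighborhood of $U_T$. Two points of $U_T\cap\Delta$ are joined in this neighborhood by a chain of at most $T^C$ small grid cubes. So on $U_T\cap\Delta$ the function $\gamma$ is within $T^{CM}\eps_M$ of a constant $\gamma_\Delta(M,T)$. Moreover
\[\int(f_i-\gamma)\varphi\,dx=\int\beta^2(v)\int_0^1\!\!\int f_i(x)\,v\cdot\nabla\varphi(x-tv)\,dx\,dt\,dv,\]
which is bounded by means of \eqref{grad}. This proves \eqref{inteq} with the values $\gamma_\Delta(M,T)$ in place of $\bar f_i$.

To remove the dependence on $(M,T)$, let $M_0=\lfloor\delta_0N\rfloor$ and set $\bar f_i=\gamma_\Delta(M_0,T_0)$ on $\Delta$. Test against a translate of $\beta^2*\beta_0^2$ supported in $B_\Delta$, where $\beta$ is now an $M$-bump and $\beta_0$ an $M_0$-bump, both of fixed radius. We get
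\[|\gamma_\Delta(M,T)-\gamma_\Delta(M_0,T_0)|\le T^{CM}\eps_M+C^{M_0}\eps_{M_0}.\]
For small $\delta_0$ the function $M\mapsto C^M\eps_M$ decreases on $(0,\delta_0N]$, and \eqref{inteq} follows.

Finally take $M=\lfloor\delta N\rfloor$ with $\delta$ a small constant, and let $u$ be a translate of an $M$-bump of fixed radius, supported in $B_\Delta$. Combine \eqref{P} with \eqref{inteq} for $\varphi=u^2\theta$ and $\varphi=g_{ij}u^2\theta$. Up to $Ce^{-M}$ we obtain on $\Delta$ that $\bar f_i\ge0$, that $\bar f\le1$, and that $\bar f_i\le0$ if some $g_{ij}$ is negative on $\Delta$. This is \eqref{bar}.
\end{proof}

The central step extends this estimate up to the hypersurface $\{g=0\}$, including its singular points.

\begin{prop}\label{key}
For every $\Gamma>0$ there is $A>0$ such that, for $d$ large,
\[\Big|\int(f-\bar f)\,a_l\,\varphi\,dx\Big|\le R^{-\Gamma M}|\varphi|_{4M},\qquad l=0,\dots,n,\]
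whenever $2\le R\le\log N$, $\sqrt N\le M\le NR^{-A}$ and ${\rm supp}\,\varphi\subset B_R$.
\end{prop}

\begin{proof}
Assume $|\varphi|_{4M}=1$. The constants $C$ in this proof do not depend on $\Gamma$ or $A$. By \eqref{stokes} and \eqref{S},
\begin{equation}\label{div}
\Big|\int(f-\bar f)\,\partial_j(gu)\,dx\Big|\le C^M\eps_M|u|_M\qquad\text{if }{\rm supp}\,u\subset B_R.
\end{equation}
By \eqref{red} we may therefore replace $a_l\varphi$ by $g^k\varphi_k$, where $|\varphi_k|_{3M}\le R^{CM}$, at a cost $R^{CM}\eps_M$.

Let $m=\lfloor M/r\rfloor$ and define $\varphi_{s+1}=\cP(s)^*\varphi_s/b(s)$ for $k\le s<m$. We have $\cP\in F_r$ and $b(s)\ge c(s+1)^r$. Hence for $r\le j\le3M$,
\[|\varphi_{s+1}|_{j-r}\le R^C\Big(\frac M{s+1}\Big)^r|\varphi_s|_j.\]
Since $M^s/s!\le e^M$, it follows that $|\varphi_s|_{2M}\le R^{CM}$ for all $s\le m$. This is where we need the total order of $\cP$ to be no larger than $\deg b$. By \eqref{lag}, the difference $g^s\varphi_s-g^{s+1}\varphi_{s+1}$ has the form $\sum_j\partial_j(gu_j)$ with $|u_j|_M\le R^{CM}$. So by \eqref{div} we may replace $g^k\varphi_k$ by $g^m\varphi_m$, again at a cost $R^{CM}\eps_M$.

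Let $T=R^{A_1}\ge\max(4R,2T_0)$, and let $\chi=1_{U_T}*\beta^2$ with $\beta$ an $M$-bump of radius $T^{-C}$. Then $0\le\chi\le1$, $\chi=1$ on $U_{T/2}$, ${\rm supp}\,\chi\subset U_{2T}$ and $|\chi|_M\le T^{CM}$. On $B_R\setminus U_{T/2}$ we have $|g|\le3/T$. Also $\int_{B_R}|f-\bar f|\,dx\le C^M$. Split $g^m\varphi_m$ by means of $\chi$, and apply Lemma \ref{int} to $\chi g^m\varphi_m$. We find
\[\Big|\int(f-\bar f)g^m\varphi_m\,dx\Big|\le(3/T)^mR^{CM}+T^{CM}\eps_M.\]
As $m\ge M/(2r)$ and $\eps_M\le R^{-AM/2}$, it suffices to take first $A_1$ and then $A$ large enough.
\end{proof}

To bound $e_d$ it now suffices to find functions that equal $1$ modulo $\mathfrak a$ and are small outside $\om$.

\begin{lemma}\label{cert}
Let $C_1$ be a constant and let $\eta_d,\eta_d'>0$ with $\eta'_d\to0$. Suppose that for all $2\le R\le\log N$ and $\sqrt N\le M\le N$ there is a smooth real function $v=v_{R,M}$ on $B_R$ such that $1-v=\sum_la_l\varphi_l$, with $[\varphi_l]_{4M}\le R^{C_1M}$ on $B_R$, and
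\[\int_{B_R}v^2dx\le(RN/M)^{C_1}\eta_d',\qquad\int_{B_R\setminus\om}v^2dx\le(RN/M)^{C_1}\eta_d.\]
Then $e_d=O(\eta_d+N^{-n-1})$.
\end{lemma}

\begin{proof}
Let $R_j=2^j$ and $M_j=\lfloor NR_j^{-A}\rfloor$, with $A$ to be chosen. Let $J$ be the last index with $R_J\le\log N$. Let $\beta_j$ be a $4M_j$-bump of radius $1/8$, and put
\[\nu_j=1_{B_{R_j/2}}*\beta_{j+1}^2-1_{B_{R_j/4}}*\beta_{j-1}^2,\qquad\omega_j=\nu_j*\beta_j^2\qquad(1\le j\le J),\]
where the second term of $\nu_1$ is omitted. Then $0\le\nu_j\le1$, and $|\omega_j|_{4M_j}\le C^{M_j}$ with $C$ independent of $A$. The function $\omega_j$ is supported in $B_{R_j}$, and vanishes on $B_{R_j/8}$ if $j\ge2$. The sum $\chi=\sum_j\omega_j$ telescopes, so $0\le\chi\le1$ and $\chi=1$ on $B_{R_J/4}$.

Put $v_j=v_{R_j,M_j}$ and $w=\sum_j\omega_jv_j^2$. We have $1-v_j^2=\sum_la_l\varphi_l(1+v_j)$. For $A$ large, Proposition \ref{key} therefore gives
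\[\Big|\int(f-\bar f)\,\omega_j(1-v_j^2)\,\theta\,dx\Big|\le e^{-M_j}.\]
Apply the last inequality of \eqref{P} to a multiple of $\beta_j(\cdot-\xi)v_j$, and integrate against $\nu_j(\xi)\,d\xi$. For $A$ large this gives
\[\int f\omega_jv_j^2\,d\mu\le\int\omega_jv_j^2\,d\mu+e^{-M_j}.\]
Fix such an $A$. Since $\|1-\chi\|=O(N^{-n-1})$, summation over $j$ yields
\[\int f\,d\mu\le\int w\,d\mu+\int\bar f\,(\chi-w)\,\theta\,dx+O(N^{-n-1}).\]
The density of $\mu$ decays faster than any power of $|x|$. The hypotheses thus give $\int w\,d\mu=O(\eta_d')$ and $\int_{\om^c}w\,d\mu=O(\eta_d)$. In particular $\int_\Delta(\chi-w)\,d\mu>0$ for each cell $\Delta\subset\om$ once $d$ is large. Also $\int|\chi-w|\theta\,dx\le N$. By \eqref{bar} we conclude that
\[\int f\,d\mu\le\int w\,d\mu+\int_\om(1-w)\,d\mu+O(N^{-n-1})=\mu(\om)+O(\eta_d+N^{-n-1}).\qedhere\]
\end{proof}

\subsection{The exponent is a codimension}

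\begin{theorem}\label{th1}
Assume $Z\ne\emptyset$.

\noindent{\rm(i)} In both cases {\rm(L)} and {\rm(E)}, $e_d=O(N^{-\kappa})$.

\noindent{\rm(ii)} Let $\mu$ be Lebesgue or Gaussian. Let $S\subset Z\cap\om$ be a smooth submanifold of $\R^n$ of codimension $\nu$, and let $x_0\in S$ be interior to ${\rm supp}\,\mu$. Suppose there is a nonempty open convex cone $\mathcal K$ such that $x+v\notin\om$ for all $x\in S$ near $x_0$ and all small $v\in\mathcal K$. Then
\[e_d\ge c\,(N\log N)^{-\nu}.\]
If also $x-v\notin\om$ for these $x$ and $v$, then $e_d\ge c\,N^{-\nu}$.
\end{theorem}

\begin{proof}
(i) We first record a division estimate. {\it If $G\in\mathfrak a$ has degree $O(M)$ and coefficients at most $C^M$, then $G=\sum_la_lG_l$ where the $G_l$ satisfy bounds of the same form.} Take a monic Gr\"obner basis of $\mathfrak a$ for a graded order. There is a weight $\varpi\ge0$ for which each leading monomial strictly outweighs the other monomials of its basis element \cite[Proposition 1.11]{St}. Use the norm $\sum_\alpha|G_\alpha|t^{\varpi\cdot\alpha}$, with $t\geq1$ so large that each tail has at most half the norm of its leading monomial. A division step then lowers the norm by at least half the norm of the term removed. So the quotients have total norm at most twice that of $G$, and degree at most $\deg G$. Expressing the basis in terms of the $a_l$ proves the estimate.

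We now construct $v_{R,M}$ by counting dimensions. Substitute $x_l=R(\zeta_l+\zeta_l^{-1})$. Let $W$ be the space of complex Laurent polynomials in $\zeta$ with exponents in $[-M,M]^n$, with the $L^2$ norm of the torus, for which the monomials are orthonormal. By the recurrence $\zeta_l^{j+1}+\zeta_l^{j-1}=(x_l/R)\zeta_l^j$, each $F\in W$ can be written
\[F=\sum_{\iota\in\{0,1\}^n}\zeta^\iota F_\iota(x).\]
The polynomials $F_\iota$ depend linearly on $F$ and have degree at most $nM$. Their coefficients are at most $C^M\|F\|_W$.

Let $W_0=\{F:F_\iota\in\mathfrak a\text{ for all }\iota\}$. The affine Hilbert function of $\mathfrak a$ shows that $W_0$ has codimension at most $CM^{n-\kappa}$. This codimension equals $\sum_\alpha{\rm dist}(\zeta^\alpha,W_0)^2$, a sum of $(2M+1)^n$ terms. So there is an $\alpha$ such that the projection $F$ of $\zeta^\alpha$ on $W_0$ satisfies $\|\zeta^\alpha-F\|_W^2\le CM^{-\kappa}$ and $\|F\|_W\le1$.

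On $B_R$ take the branch $\zeta_l=\exp(\mathrm i\arccos(x_l/2R))$. It is holomorphic, and bounded together with its inverse, on the unit polydiscs centered in $B_R$. Put $v={\rm Re}(1-\zeta^{-\alpha}F)$. The division estimate gives $1-v=\sum_la_l\varphi_l$ with $[\varphi_l]_{4M}\le R^{CM}$. A change of variables gives $\int_{B_R}v^2dx\le CR^nM^{-\kappa}$. Lemma \ref{cert} applies with $\eta_d=\eta'_d=N^{-\kappa}$.

(ii) For a compact set $E$ interior to ${\rm supp}\,\mu$ and $\deg P\le d$, we have
\begin{equation}\label{bernineq}
\sup_E|\partial^\alpha P|\le(CN)^{|\alpha|+n}\|P\|.
\end{equation}
In the Gaussian case this follows from the Sobolev embedding and from $\|\partial_lP\|\le C\sqrt d\,\|P\|$, which is read off the Hermite expansion. In the Lebesgue case it follows from Cauchy's estimates with radius $|\alpha|/d$ and the classical inequalities $\sup_\B|P|\le(Cd)^n\|P\|$ and $|P(x+z)|\le e^{Cd|z|}\sup_\B|P|$, for $x\in E$ and $z\in\C^n$.

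Choose $v_1,\dots,v_\nu\in\mathcal K$, linearly independent modulo the tangent space of $S$ at $x_0$. Shrink $S$ so that $(x,s)\mapsto x+\sum_js_jv_j$ is a diffeomorphism from $S\times\{|s|\text{ small}\}$ onto its image, with Jacobian bounded below. Let $\sigma$ be the normalized surface measure of $S$.

Let $\|P\|=1$, $K=\lceil\log N\rceil$ and $\ell=\delta K/N$. For $x\in S$, let $G$ be the Taylor polynomial of degree $K$ at $0$ of $s\mapsto P(x+\sum s_jv_j)$. By \eqref{bernineq}, the remainder on $[-\ell,\ell]^\nu$ is at most $(CN)^n(C\delta)^{K+1}$. This is at most $1/N$ if $\delta$ is a small constant. Expansion in Legendre polynomials gives
\[G(0)^2\le(K+1)^{2\nu}\ell^{-\nu}\int_{[0,\ell]^\nu}G^2\,ds.\]
The points with $s\in(0,\ell]^\nu$ lie outside $\om$. Integrating over $S$, we obtain for all $P$ of degree at most $d$
\begin{equation}\label{trace}
\int P^2d\sigma\le\Lambda\int_{\om^c}P^2d\mu+o_d\,\|P\|^2,
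\end{equation}
where $\Lambda=C(N\log N)^\nu$ and $o_d=CK^{2\nu}N^{-2}\to0$.

In the two-sided case \eqref{trace} holds with $\Lambda=CN^\nu$. Indeed a univariate $H$ of degree $K$ satisfies $H(t)^2\le CK\int_{-1}^1H^2$ for $|t|\le1/2$. So the interval $|t|\le c/K$ carries at most half of this integral, and
\[H(0)^2\le CK^\nu\int_{-1}^1H^2|t|^{\nu-1}dt.\]
Apply this to $H(t)=G(\ell t\omega)$ and integrate over the unit vectors $\omega$ of the positive orthant. This bounds $G(0)^2$ by $C(K/\ell)^\nu$ times the integral of $G^2$ over $[0,\ell]^\nu\cup[-\ell,0]^\nu$, as required.

Put $t=1/(2\Lambda)$ and $\eta=t\,o_d\le1/2$. By \eqref{trace}, the measure $\mu-(1-\eta)\mu_\om-t\sigma$ is nonnegative on the squares of polynomials of degree at most $d$. Write $\sigma=\sum_i\sigma_i$ with $\sigma_i\ge0$ carried by $\om_i$. Every polynomial $\theta^{-1}\partial_l(gx^\alpha\theta)$ vanishes on $Z$. Hence the moments of the measures $(1-\eta)\phi_i^*+t\sigma_i$ are feasible for $\Q_d$, and $e_d\ge t(1-o_d\,\mu(\om))\ge t/2$.
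\end{proof}

\begin{rem}
The only link between $g$ and the $g_{ij}$ used so far is that $g$ vanishes wherever some $g_{ij}$ does. One may therefore replace $g$ by its square-free part in $\Q_d$. Then $Z$ is empty or has codimension at least $2$. If it is empty, Lemma \ref{cert} applies with $v=0$. So $e_d=O(N^{-2})$ for every union $\om$.
\end{rem}

\subsection{Unions of smooth sets}
For the unions that motivated \cite{LE}, the logarithm in Theorem \ref{th1}(ii) is really present.

\begin{theorem}\label{th2}
Let $\mu$ be Lebesgue or Gaussian and $\om_i=\{g_i\ge0\}$, $i=1,\dots,p$. Assume that $\nabla g_i\ne0$ on $\{g_i=0\}\subset\R^n$, and that $\nabla g_i,\nabla g_j$ are linearly independent on $\{g_i=g_j=0\}\subset\R^n$ for $i\ne j$. Assume that exactly two of the $g_i$ vanish at some point of $\partial\om$ interior to ${\rm supp}\,\mu$. Then
\[c\,(N\log N)^{-2}\le e_d\le C\,(N\log N)^{-2}.\]
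\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th1}(ii), with $S=\{g_i=g_j=0\}$ and a narrow cone along which both $g_i$ and $g_j$ decrease.

For the upper bound we use a function that is allowed to be large inside $\om$ in exchange for faster decay outside. For $1\le\tau\le\log N$, consider the entire function
\[E(t)=\frac{\sin\sqrt{t^2-2\tau t}}{\sqrt{t^2-2\tau t}},\]
a shifted transform of the Kaiser window. We have $E(0)=1$ and $|E(t)|\le e^{|t|+\tau}$ on $\C$. On the real line,
\begin{equation}\label{E}
|E(t)|\le e^\tau\min\Big(1,\frac{4\tau}{|t|}\Big),\qquad E(t)^2\le\min\Big(1,\frac1{2\tau|t|}\Big)\quad\text{if }t<0.
\end{equation}
The polynomial $H=\prod_i\big(g_i^2+\sum_l(\partial_lg_i)^2\big)$ is positive on $\R^n$. At a point of $Z$, either two of the $g_i$ vanish or one of them vanishes with its gradient. So $Hg/g_i$ vanishes on $Z$, and $(Hg/g_i)^K\in\mathfrak a$ for some $K$ and all $i$. Given $R$ and $M$, put
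\[\lambda=MR^{-\deg g},\qquad\psi(t)=E(\lambda t)^2,\qquad v=1-\prod_{i<j}\big(1-\psi(g_i)\psi(g_j)\big)^{2K}.\]

With $\psi_1(t)=(1-\psi(t))/t$ we have
\[1-\psi(g_i)\psi(g_j)=g_i\,\psi_1(g_i)+g_j\,\psi(g_i)\psi_1(g_j).\]
Expand the product defining $v$. In each term and for each pair $i<j$, one of $g_i,g_j$ has exponent at least $K$. Hence each term is a multiple of some $(g/g_i)^K$. The functions $\psi(g_i)$ and $\psi_1(g_i)$ are bounded by $C^M$ on the unit polydiscs centered in $B_R$. A polynomial that is positive on $\R^n$ is at least $R^{-C}$ on $B_R$ \cite[\S2.6]{BCR}, so $[1/H]_{4M}\le R^{CM}$ there. Thus $1-v=\sum_la_l\varphi_l$ with $[\varphi_l]_{4M}\le R^{CM}$ on $B_R$.

Next, for $i\ne j$ and all $s,t>0$,
\begin{equation}\label{vol}
{\rm vol}\{x\in B_R:|g_i|\le s,\ |g_j|\le t\}\le R^Cst.
\end{equation}
Indeed $g_i^2+g_j^2+|\nabla g_i\wedge\nabla g_j|^2\ge R^{-C}$ on $B_R$. If $s$ and $t$ are both below a suitable negative power of $R$, then at each point of the set some $2\times2$ minor of the Jacobian of $(g_i,g_j)$ is at least $R^{-C}$ in absolute value. A change of variables in the corresponding coordinate planes, with B\'ezout's bound on the number of preimages, gives \eqref{vol}. If only one of $s,t$ is that small, the same argument applies in one variable. If neither is, \eqref{vol} is trivial.

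By \eqref{vol}, every even function $\omega\ge0$ that is nonincreasing on $[0,\infty)$ satisfies
\[\int_{B_R}\omega(g_i)\,\omega(g_j)\,dx\le R^C\Big(\int_\R\omega\Big)^2.\]
Everywhere $|v|\le e^{C\tau}\sum_{i<j}\psi(g_i)\psi(g_j)$. Outside $\om$ all the $g_i$ are negative, so $0\le\psi(g_i)\le1$ and the factor $e^{C\tau}$ can be replaced by $C$. Using \eqref{E} we get
\[\int_{B_R}v^2dx\le R^Ce^{C\tau}M^{-2},\qquad\int_{B_R\setminus\om}v^2dx\le R^C(\tau M)^{-2}.\]
Take $\tau=c\log N$ with $c$ so small that $e^{C\tau}\le N$. Lemma \ref{cert} applies with $\eta_d'=1/N$ and $\eta_d=(N\log N)^{-2}$.
\end{proof}

\subsection{One more equation for non-compact sets}
We now consider case (E). With $\cP$, $b$ and $k$ as in Section 2, define the polynomial
\[h:=\frac{\theta^{-1}\,\cP(k-1)^*\cdots\cP(1)^*\cP(0)^*\theta}{b(0)\,b(1)\cdots b(k-1)}.\]
It depends only on $g$ and $V$, and no integral is needed to compute it. Let $\rho_d^+$ be the value of $\Q_d$ with the additional constraint
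\begin{equation}\label{extra}
\sum_{i=1}^pL_{\y^i}(1-g^kh)=0.
\end{equation}

\begin{theorem}\label{th3}
Let $d\mu=e^{-V}dx$ be as in {\rm(E)}, and let $\om$ be any finite union of basic semi-algebraic sets.

\noindent{\rm(i)} The sequence $(\rho_d^+)$ is nonincreasing, and
\[0\le\rho_d^+-\mu(\om)\le C\exp\big(-c\,d^{1-1/q}\big).\]
For a Gaussian measure the bound is $Ce^{-c\sqrt d}$.

\noindent{\rm(ii)} If $Z=\emptyset$, the same bound holds for $\rho_d$.

\noindent{\rm(iii)} Let $\mu$ be Gaussian, and let $\om$ be bounded with $\mu(\om)>0$. Add to $\Q_d$ any homogeneous linear equations satisfied by the moments of $(\phi_1^*,\dots,\phi_p^*)$. The error is still at least $e^{-C\sqrt d}$.
\end{theorem}

\begin{proof}
(i) Let $g$ have sign $\epsilon$ on a cell $\Delta$. There $\cP(s)|g|^{s+1}=\epsilon\,b(s)|g|^s$. For a polynomial $P$ and large real $s$, integration by parts gives
\[\int_\Delta|g|^{s+1}\cP(s)^*(P\theta)\,dx=\epsilon\,b(s)\int_\Delta|g|^sP\theta\,dx.\]
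Both sides are analytic for $s>0$ and continuous at $s=0$, so the identity holds for all $s\ge0$. Using it for $s=0,\dots,k-1$ yields
\begin{equation}\label{same}
\int_\Delta g^kh\,d\mu=\mu(\Delta).
\end{equation}
So the $\phi_i^*$ satisfy \eqref{extra}, and $\rho_d^+\ge\mu(\om)$. Monotonicity follows by truncating feasible solutions.

Now take a feasible solution that satisfies \eqref{extra}. Its value is $\int fg^kh\,d\mu$. By \eqref{same} and \eqref{bar},
\[\int\bar f\,g^kh\,d\mu=\int\bar f\,d\mu\le\mu(\om)+Ce^{-cN}.\]
It remains to show that $\int(f-\bar f)g^kh\,\theta\,dx=O(e^{-cN})$.

Apply Lemma \ref{inf}, with its constant $C$. Fix $R\ge3$ so large that $C^Me^{-(M-1)V}\le e^{-M}$ outside $B_{R-2}$ for all $M\ge2$. Let $\chi=1_{B_{R-1}}*\beta^2$, with $\beta$ a $4M$-bump of radius $1$. Then
\[g^kh\,\theta=\sum_l\partial_l(gu_l\theta)+(1-\chi)\,g^kh_Me^{-MV}+g^k\chi\,h_Me^{-MV}.\]
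We integrate the three terms against $f-\bar f$, with $M=\lfloor\delta N\rfloor$ and $\delta$ a small constant.
\begin{itemize}
\item Since $[u_l]_M\le C^M\langle x\rangle^a$, the first term contributes at most $C^M\eps_M\le e^{-M}$, by \eqref{S} and \eqref{stokes}.
\item The second contributes $O(e^{-M})$, by the choice of $R$ and because $\|f-\bar f\|\le C$.
\item For the third, $|\chi h_Me^{-MV}|_{4M}\le C^M$ with $C$ independent of $\delta$. Proposition \ref{key}, with $\Gamma$ large and $\delta\le R^{-A}$, bounds its contribution by $e^{-M}$.
\end{itemize}

(ii) If $Z=\emptyset$ then $1\in\mathfrak a$. By \eqref{red}, $\theta=g^kh'\theta+\sum_l\partial_l(gP_l\theta)$ for some polynomials $h',P_l$. Then $h'$ satisfies \eqref{same}, and for large $d$ the equation \eqref{extra} with $h'$ in place of $h$ follows from the constraints of $\Q_d$. The proof of (i) used nothing else about $h$.

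(iii) Fix a ball $E\supset\om$ that contains a ball $E'$ disjoint from $\om$. Let $\deg P\le d$ and $\|P\|=1$. Let $G$ be the Taylor polynomial of $P$ of degree $K=\lceil C_1N\rceil$ at the center of $E$. By \eqref{bernineq}, $|P-G|\le(CN)^n(C/C_1)^K$ on $E$. Also $\sup_E|G|\le C^K\|G\|_{L^2(E')}$, as one sees by expanding $G$ in Legendre polynomials on a cube inside $E'$. For $C_1$ large this gives
\[\|1_\om P\|\le C^K\|1_{\om^c}P\|+\tfrac12.\]
Since $1\le\|1_\om P\|+\|1_{\om^c}P\|$, we get $\|1_{\om^c}P\|^2\ge\eta:=e^{-CN}$. So $\mu-(1+\eta)\mu_\om$ is nonnegative on the squares $P^2$. The moments of the measures $(1+\eta)\phi_i^*$ are therefore feasible and satisfy all the added equations. Their value is $(1+\eta)\mu(\om)$.
\end{proof}

\section{Examples and discussion}

\begin{ex}
The first example of \cite{LE} is the union of the ellipses $x_1^2/4+x_2^2\le1$ and $x_1^2+x_2^2/4\le1$ in $\B=[-2,2]^2$. By Theorem \ref{th2}, the upper bounds have error of exact order $(d\log d)^{-2}$. Lower bounds are obtained by applying the hierarchy to the closure of the complement. That set has two-sided exterior cones at the four crossing points, so by Theorem \ref{th1} their error has exact order $d^{-2}$. For a Gaussian measure the two orders are $1/(d\log^2d)$ and $1/d$. With \eqref{extra}, both Gaussian errors become $O(e^{-c\sqrt d})$.
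\end{ex}

\begin{ex}
Let $\mu$ be Gaussian and $\om=\{x_1^2\ge x_2^2+\dots+x_\kappa^2\}$, with $2\le\kappa\le n$. The singular locus is $\{x_1=\dots=x_\kappa=0\}$, and there is a two-sided exterior cone around the $x_2$-axis. Hence $e_d\asymp d^{-\kappa/2}$, and Theorem \ref{th1}(i) is sharp for each such $\kappa$.
\end{ex}

\begin{ex}
Let $\om=\{x_1\ge0\}\cup\{x_2\ge0\}$ and $\theta=e^{-|x|^2}$. One may take $\cP=\partial_1\partial_2$, $b=(s+1)^2$ and $k=2$. Equation \eqref{extra} reads
\[\sum_iL_{\y^i}\big(1-x_1^2x_2^2(2x_1^2-1)(2x_2^2-1)\big)=0.\]
The Dirac measure at the origin satisfies every Stokes constraint and violates this equation.
\end{ex}

These results are asymptotic. The constants depend on the dimension and on the polynomials, and we have not estimated them. The lower bounds are proved for Lebesgue and Gaussian measures only. Equation \eqref{extra} requires one symbolic computation with $\D$-modules (see \cite{O}), which can be expensive.

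\section*{Conclusion}

The speed of the Stokes hierarchy is governed by the singular locus of the hypersurface that carries the boundary. The error is $O(N^{-\kappa})$ for every union of basic semi-algebraic sets, and has exact order $(N\log N)^{-2}$ at the transversal corners created by taking unions. The obstruction is mass placed on the singular locus. One linear equation removes it, and the hierarchy then converges at the rate $e^{-c\sqrt d}$ for the Gaussian measure of every union, a rate that no homogeneous linear constraints can improve for bounded sets.

\end{document}
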